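# The Round Complexity of Feasibility in Sequential Convex Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sequential penalized relaxation of Kheirandishfard et al. returns an exactly feasible point of a difference of convex program when started near the feasible set. This paper asks which sets admit a formulation that extends this guarantee to a whole ball of initial points, and how many rounds the best formulation needs. We prove that a bounded number of rounds is achievable if and only if the set has positive reach and is cellular. The optimal number of rounds is at least exponential for an explicit system of four polynomial inequalities, and it has no computable bound for cubes in $\mathbb R^6$ with spherical obstacles. However, after appending $n+1$ dummy variables that are constrained to vanish, two rounds suffice for every compact contractible set of positive reach in $\mathbb R^n$. Neither the number two nor this class of sets can be improved.**

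## I. Introduction

We study exact feasibility for difference of convex (DC) programs

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad u_0(x)-v_0(x)\tag{1a}$$
$$\text{subject to}\quad u_k(x)-v_k(x)\le 0,\qquad k=1,\dots,m,\tag{1b}$$

with convex functions $u_k,v_k:\mathbb R^n\to\mathbb R$. Such problems are commonly handled through a sequence of convex programs [1], [2], [3]. Kheirandishfard, Zohrizadeh, Alimo, Kamangar and Madani [1] give a penalized relaxation that becomes feasible after finitely many rounds. Their guarantee is local: one round succeeds if the initial point is close to the feasible set and nonsingular. The related guarantees for quadratic programs in [4], [5] are also local. Some restriction is unavoidable, since a closed set with unique Bregman projections from all of $\mathbb R^n$ is convex [6].

The behavior of the method depends on how the constraints are written and decomposed, and this choice can be optimized [7]. It is therefore natural to ask: *how many rounds does a feasible set require under its best formulation, when the initial point ranges over a ball containing it?* We determine exactly when this number is finite, show that it has no computable bound, and determine its value when dummy variables are allowed.

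The papers [8], [9] give worst-case rates of DC iterations toward stationarity for a given decomposition. The paper [10] proves an exponential bound on descent paths for one given function. Our lower bounds hold for all defining functions, decompositions and weights at once, however badly conditioned. We know of no earlier bound of this kind for the method, and of no earlier constant bound covering all contractible sets of positive reach.

The qualitative part of our results has several precedents. Cellularity characterizes global attractors of flows [11], and positive reach characterizes regular sublevel sets of semiconvex functions [12]. Sharp minima give finite termination of proximal iterations [13]. Contractibility governs the minimizer sets of smooth Polyak–Łojasiewicz functions [14], as well as convexification by extra variables and nonlinear changes of coordinates [15]. Our passage from an undecidable problem to a noncomputable lower bound follows the method of Nabutovsky [16], which builds on Novikov's unrecognizability of spheres.

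### A. Notations

The norm is Euclidean, $a_+=\max\{a,0\}$, and $h^*$ and $\partial h$ are the conjugate and subdifferential of a convex function $h$. The feasible set is $\mathcal F$, and $d(x)$ is the distance from $x$ to $\mathcal F$. When the nearest feasible point is unique, it is written $\pi(x)$. Smooth means $C^\infty$, and homology has integer coefficients.

## II. Problem Formulation and Theoretical Results

Given weights $\mu_0,\dots,\mu_m>0$, a parameter $\eta>1/\mu_0$ and a point $\check x$, the relaxation of [1] is

$$\begin{aligned}\underset{x,a}{\text{minimize}}\quad&u_0(x)-a_0+\eta\Big(\|x-\check x\|^2+\sum_{k=0}^m\mu_k\big[a_k-v_k(\check x)-\langle\nabla v_k(\check x),x-\check x\rangle\big]\Big)\\ \text{subject to}\quad&u_k(x)\le a_k\quad(1\le k\le m),\qquad v_k(x)\le a_k\quad(0\le k\le m).\end{aligned}\tag{2}$$

A *round* solves (2) and replaces $\check x$ by the optimal $x$.

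**Assumption 1.** *Every $v_k$ has a Lipschitz gradient. The set $\mathcal F$ is nonempty and compact, and lies in the interior of a closed ball $\mathcal B$ centered at the origin.*

A *formulation* of $\mathcal F$ is any finite list $(u_k,v_k,\mu_k)_{k=1}^m$ satisfying Assumption 1 for which (1b) defines $\mathcal F$. To a formulation we associate

$$h=\|\cdot\|^2+\sum_{k=1}^m\mu_kv_k,\qquad H=\|\cdot\|^2+\sum_{k=1}^m\mu_k\max\{u_k,v_k\},$$

and, for each *tilt* $e\in\mathbb R^n$, the map

$$T_e(\check x)=\arg\min_x\big\{H(x)-\langle\nabla h(\check x)+e,x\rangle\big\}=\nabla H^*(\nabla h(\check x)+e).\tag{3}$$

At the optimum of (2) we have $a_0=v_0(x)$ and $a_k=\max\{u_k(x),v_k(x)\}$ for $k\ge1$. Hence a round returns $x=T_e(\check x)$ for some

$$e\in\mu_0\nabla v_0(\check x)-\partial\big(\eta^{-1}u_0+(\mu_0-\eta^{-1})v_0\big)(x).$$

The objective thus acts only through the tilt. For $u_0=\langle c,\cdot\rangle$ and $v_0=0$, the tilt is the constant $-c/\eta$. For any objective, strong convexity keeps a fixed number of iterates from $\mathcal B$ bounded uniformly in $\mu_0\le1$, so the tilts are $O(\mu_0)$.

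**Definition 1.** *A formulation is $K$-round feasible if there is $\varepsilon>0$ such that*

$$T_{e_K}\circ\dots\circ T_{e_1}(\mathcal B)\subseteq\mathcal F\qquad\text{whenever }\|e_1\|,\dots,\|e_K\|\le\varepsilon.$$

*The round complexity $\operatorname{rd}(\mathcal F,\mathcal B)\in\{1,2,\dots,\infty\}$ is the least such $K$ over all formulations of $\mathcal F$.*

Our upper bounds therefore apply to every objective once $\mu_0$ is small. Our lower bounds use only constant tilts, so they already hold for linear objectives.

**Definition 2.** *The set $\mathcal F$*

- *has positive reach [17] if all points within some positive distance of it have a unique nearest point in it;*
- *is cellular, in the smooth sense used throughout, if each of its neighborhoods contains a smoothly embedded closed $n$-ball with $\mathcal F$ in its interior;*
- *is regular if it is given by finitely many smooth inequalities $q_k\le0$ and, at each feasible point, some direction has negative inner product with all active gradients.*

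Regularity is the Mangasarian–Fromovitz condition, and it implies positive reach (Lemma 5). The first theorem identifies the sets for which the closeness requirement of [1] can be removed.

**Theorem 1.** *We have $\operatorname{rd}(\mathcal F,\mathcal B)<\infty$ if and only if $\mathcal F$ has positive reach and is cellular.*

*Proof.* Deferred to Section IV. □

Finiteness carries no effective bound, even for simple quadratic constraints in fixed dimension. An *obstacle set* is a set

$$\mathcal F=\{x\in[-1,1]^n:\ \|x-c_k\|^2\ge r_k^2,\ \ k=1,\dots,m\}\tag{4}$$

with rational centers and radii, for which these inequalities satisfy the regularity condition.

**Theorem 2.** *Fix $n\ge6$ and a ball $\mathcal B$ containing $[-1,1]^n$ in its interior. For every computable function $\beta:\mathbb N\to\mathbb N$, there is an obstacle set, of some bit length $\ell$, with*

$$\beta(\ell)<\operatorname{rd}(\mathcal F,\mathcal B)<\infty.$$

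*Moreover, no algorithm decides whether an obstacle set has finite round complexity.*

*Proof.* Deferred to Section IV. □

Now append variables $z\in\mathbb R^{n'}$ that do not enter the objective and must vanish at feasible points. The feasible set becomes $\mathcal F\times\{0\}$, and the optimization problem is equivalent to the original. Let $\mathcal B'\subset\mathbb R^{n+n'}$ be the centered ball with the same radius as $\mathcal B$.

**Theorem 3.** *If $\mathcal F$ is contractible and has positive reach, then for every $n'\ge n+1$,*

$$\operatorname{rd}(\mathcal F\times\{0\},\mathcal B')=\min\{\operatorname{rd}(\mathcal F,\mathcal B),\,2\}.$$

*For every other $\mathcal F$, the left side is infinite for all $n'\ge0$.*

*Proof.* Deferred to Section IV. □

In particular, seven dummy variables reduce the round complexity of the six-dimensional examples in Theorem 2 to at most two. The proof of Theorem 2 also produces contractible obstacle sets with infinite round complexity, and for these the value drops from infinity to two.

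Assumption 1 permits nonsmooth $u_k$. Requiring Lipschitz gradients on both sides, as in the analysis of [1], costs at most one round on regular sets.

**Proposition 1.** *Let $\mathcal F$ be a regular set, or the product of a regular set with $\{0\}$. If $\operatorname{rd}(\mathcal F,\mathcal B)\le K$, then $\mathcal F$ has a $(K+1)$-round feasible formulation in which all $u_k$ and $v_k$ have Lipschitz gradients.*

*Proof.* Deferred to Section IV. □

## III. Applications

### A. Constraints That No Formulation Can Handle

Boolean cubes, spheres and orthogonal groups are not contractible. The complementarity set $\{x\in[0,1]^2:x_1x_2=0\}$ is contractible but does not have positive reach. The same is true of the capped $\ell_1$ budget

$$\{x\in[-2,2]^2:\ \min\{|x_1|,1\}+\min\{|x_2|,1\}\le3/2\},$$

which has a reentrant corner at $(1,1/2)$. By Theorem 3, all these sets have infinite round complexity with any number of dummy variables.

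### B. An Explicit Exponential Gap

The next example adapts Nesterov's Chebyshev–Rosenbrock valley, studied in [10]. For $n\ge2$, let

$$S(x)=\sum_{i=1}^{n-1}(x_{i+1}-2x_i^2+3)^2,\qquad\mathcal F_n=\Big\{x:\ -4\le x_1\le2,\ \ \frac{x_1+3}{10}\le S(x)\le1\Big\}.$$

**Proposition 2.** *We have $2^{n-1}\le\operatorname{rd}(\mathcal F_n,\mathcal B)<\infty$. With $n+1$ dummy variables, the round complexity is two.*

*Proof.* Deferred to Section IV. □

## IV. Proofs

Write $T=T_0$, $P=H-h$ and $\partial P=\partial H-\nabla h$. The functions $h$ and $H$ are finite and strongly convex, $\nabla h$ is Lipschitz, and $P\ge0$ vanishes exactly on $\mathcal F$. Call any pair with these properties *admissible*.

Every admissible pair comes from a formulation, up to a positive factor that only rescales the tilts. Indeed, take $m=\mu_1=1$, $u_1=\lambda H-\|\cdot\|^2$ and $v_1=\lambda h-\|\cdot\|^2$ with $\lambda$ large. We may therefore work with admissible pairs.

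By (3), $T_e(x)$ is Lipschitz in $(x,e)$, and

$$T_e(x)=x\iff e\in\partial P(x).\tag{5}$$

In particular, $T$ fixes $\mathcal F$ pointwise. The following property underlies our lower bounds on the number of rounds.

**Lemma 1.** *For $0\le t<1$, the map $A_t=(1-t)\,\mathrm{id}+tT$ is a homeomorphism of $\mathbb R^n$ that fixes $\mathcal F$ pointwise. It is a uniform limit of smooth diffeomorphisms whose inverses converge uniformly to $A_t^{-1}$.*

*Proof.* We have $A_t=\big((1-t)\nabla h^*+t\nabla H^*\big)\circ\nabla h$. Since $\nabla h$ is Lipschitz, $\nabla h^*$ is strongly monotone. Both factors are therefore Lipschitz and strongly monotone, and hence are bi-Lipschitz homeomorphisms. Mollifying each factor preserves both constants and gives the required diffeomorphisms. □

**Lemma 2.** *If $\operatorname{rd}(\mathcal F,\mathcal B)\le K$, then every compact set $\mathcal Q\subset\mathbb R^n\setminus\mathcal F$ can be moved out of $\mathcal B$ by a homotopy in $\mathbb R^n\setminus\mathcal F$ in which each point follows at most $K$ line segments.*

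*Proof.* As $t\to1$, $A_t^K\to T^K$ uniformly on $\mathcal B$. Fix $t<1$ with $A_t^K(\mathcal B)\cap\mathcal Q=\emptyset$. For $x\in\mathcal Q$, the points $x_j=A_t^{-j}(x)$ depend continuously on $x$ and lie outside $\mathcal F$, and $x_K\notin\mathcal B$. The segment from $x_j$ to $x_{j-1}$ is $\{A_s(x_j):0\le s\le t\}$. It misses $\mathcal F$ because each $A_s$ is injective and fixes $\mathcal F$ pointwise. □

Both constructions below use the same penalty. Suppose that $\mathcal F$ has positive reach, and fix $\rho>0$ such that $\pi$ is defined on $\{d\le2\rho\}$. By [17, Theorem 4.8], $\pi$ is Lipschitz on $\{d\le\rho\}$. Moreover, if $0<d(y)\le\rho$ and $\nu=(y-\pi(y))/d(y)$, then $d(\pi(y)+s\nu)=s$ for $0\le s\le\rho$. Define

$$\varphi=\tfrac14\big(\rho^2-(\rho-d)_+^2\big),\qquad\psi=\tfrac12\|\cdot\|^2+\varphi.$$

Then $\varphi$ is $(\rho/2)$-Lipschitz, vanishes on $\mathcal F$, and satisfies $\varphi\ge\rho\min\{d,\rho\}/4$.

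**Lemma 3.** *The function $\varphi+\frac14\|\cdot\|^2$ is convex, and $\xi\in\partial\psi(\pi(\xi))$ whenever $d(\xi)\le\rho/2$.*

*Proof.* The extension property of normal segments gives

$$4\varphi(y)=\sup\{(\rho^2-\|y-c\|^2)_+:\ d(c)\ge\rho\},$$

which proves convexity. Since $\varphi\ge0$, we have $p\in\partial\psi(p)$ for $p\in\mathcal F$. For $\xi\notin\mathcal F$, put $p=\pi(\xi)$ and $\nu=(\xi-p)/d(\xi)$. The quadratic minorant of $\varphi$ with center $c=p+\rho\nu$ touches $\varphi$ at $p$, so $p+\rho\nu/2\in\partial\psi(p)$. The point $\xi$ lies between these two subgradients. □

*Proof of Theorem 1.* Suppose that a formulation is $K$-round feasible with margin $\varepsilon$, and let $L$ be a Lipschitz constant of $\nabla h$.

Take $y\notin\mathcal F$ so close to $\mathcal F$ that $\{d\le2d(y)\}\subset\mathcal B$, and let $p$ be a nearest feasible point. Let $x$ minimize $P+\varepsilon\|\cdot-y\|$. Comparison with $p$ gives $\|x-y\|\le d(y)$, so $x\in\mathcal B$. Optimality gives $e\in\partial P(x)$ with $\|e\|\le\varepsilon$. By (5), $x=T_e^K(x)\in\mathcal F$.

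Consequently $p$ is also a minimizer, and $\varepsilon(y-p)/d(y)\in\partial P(p)$. Every $p'\in\mathcal F$ thus satisfies

$$\langle y-p,p'-p\rangle\le C\,d(y)\,\|p'-p\|^2\tag{6}$$

with $C=L/(2\varepsilon)$. If $p'$ is also nearest to $y$, the left side equals $\frac12\|p'-p\|^2$. Hence $p'=p$ when $d(y)<1/(2C)$, which proves positive reach.

Next, let $\mathcal U$ be an open neighborhood of $\mathcal F$, and choose $t<1$ with $A_t^K(\mathcal B)\subset\mathcal U$. Lemma 1 gives a diffeomorphism $\Phi$ close to $A_t^K$ with $\Phi(\mathcal B)\subset\mathcal U$ and $\Phi^{-1}(\mathcal F)\subset\operatorname{int}\mathcal B$. The ball $\Phi(\mathcal B)$ proves cellularity.

Conversely, suppose that $\mathcal F$ has positive reach and is cellular. Choose a smooth ball $\mathcal D\subset\{d<\rho/2\}$ with $\mathcal F$ in its interior. By the disc theorem [18], $\mathcal D$ is the image of the unit ball under a diffeomorphism of $\mathbb R^n$. Conjugating a radial map by it gives a diffeomorphism $\Psi$ that maps $\mathcal B$ into $\mathcal D$ and is the identity on $\mathcal F$ and outside a compact set.

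Set $P=\varphi\circ\Psi$. The first two derivatives of $\Psi$ are bounded and $\varphi$ is Lipschitz. By Lemma 3, the pair $h=C\|\cdot\|^2$, $H=h+P$ is therefore admissible for large $C$.

On $\{0<d\le3\rho/4\}$, the function $\varphi$ decreases at rate at least $\rho/8$ toward the nearest feasible point. Thus there is $\sigma>0$ such that $\|g\|\ge\sigma$ whenever $g\in\partial P(y)$ and $0<P(y)\le15\rho^2/64$.

For $y=T_e(x)$, we have $g=2C(x-y)+e\in\partial P(y)$. Comparing $y$ with $x$ in (3) yields

$$P(y)\le P(x)+\frac{\|e\|^2-\|g\|^2}{4C}.$$

If $P(x)\le3\rho^2/16$ and $e$ is small enough, this first gives $P(y)\le15\rho^2/64$, and then $P(y)\le\big(P(x)-\sigma^2/(8C)\big)_+$. Since $P\le3\rho^2/16$ on $\mathcal B$, a bounded number of rounds suffices. □

*Proof of Proposition 2.* The substitution $y_1=x_1$, $y_{i+1}=x_{i+1}-2x_i^2+3$ is a diffeomorphism of $\mathbb R^n$. With $\bar y=(y_2,\dots,y_n)$, it transforms $\mathcal F_n$ into

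$$\{\|\bar y\|\le1,\ \ -4\le y_1\le\min\{2,10\|\bar y\|^2-3\}\}.$$

The active gradients of the four constraints are linearly independent, so $\mathcal F_n$ is regular. Enlarging the base ball, lowering the floor and replacing the upper graph by a smooth graph slightly above it gives arbitrarily small open neighborhoods diffeomorphic to $\mathbb R^n$. Hence $\mathcal F_n$ is cellular, and Theorem 1 with Lemma 5 below gives finiteness.

Let $\mathcal U=\{x_1<2,\ S(x)<(x_1+3)/10\}$. Varying $x_n$ in both directions shows that $\mathcal U\subset\operatorname{conv}\mathcal F_n\subset\mathcal B$. Also, $\partial\mathcal U\subset\mathcal F_n\cup\{x_1=2\}$. Apply Lemma 2 to the point with $x_1=-2$ and $S=0$. The resulting path has an initial part in the closure of $\mathcal U$, with at most $K=\operatorname{rd}(\mathcal F_n,\mathcal B)$ segments, along which $x_1$ passes from $-2$ to $2$.

On this part $S\le1$. Thus $|x_i|\ge2$ implies $x_{i+1}\ge4$, while $x_i=0$ implies $x_{i+1}\le-2$. By induction and the intermediate value theorem, $x_n$ alternates between values at least $2$ and at most $-2$ at $2^{n-1}+1$ successive times. Since $x_n$ is monotone on each segment, $K\ge2^{n-1}$. The last assertion follows from Theorem 3. □

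To prove Theorem 2, we turn Lemma 2 into a finite test. Suppose that $\mathbb R^n\setminus\mathcal F$ is a union of nonempty open convex sets $O_1,\dots,O_M$. For (4), these are the balls and $2n$ half-spaces. The union is homotopy equivalent to its *nerve*, the simplicial complex of index sets with nonempty intersection.

A *cycle* is a nonempty cyclic sequence of indices in which neighbors $i,k$ satisfy $O_i\cap O_k\ne\emptyset$. A *move* inserts or deletes $j$ between $i$ and $k$, provided that $O_i\cap O_j\cap O_k\ne\emptyset$. Repeated indices are allowed. Cycles are loops in the nerve, and moves are homotopies. The next lemma bounds what is known as their filling length [19].

**Lemma 4.** *Let $n\ge3$ and $\operatorname{rd}(\mathcal F,\mathcal B)\le K$. Every cycle of length at most $M$ can be reduced by moves to length one, through cycles of length at most $3M(M+2K+8)$.*

*Proof.* Call a cycle an *itinerary* of a loop if the loop splits into consecutive closed arcs lying in the listed sets. The given cycle is an itinerary of a closed polygon $\gamma:[0,1]\to\mathbb R^n\setminus\mathcal F$ with at most $M$ segments, obtained by choosing vertices in the consecutive intersections.

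Move $\gamma$ out of $\mathcal B$ by Lemma 2. Move it radially to the sphere of twice the radius of $\mathcal B$, and then along short segments to a smooth loop on that sphere. This loop misses some point $-b$ of the sphere. Move each of its points along a chord to the midpoint of its shorter great arc to $b$, and then along a chord to $b$. These chords subtend angles below $\pi/2$, so they miss $\mathcal B$. We obtain a continuous family of paths $\Gamma_\theta:[0,1]\to\mathbb R^n\setminus\mathcal F$ from $\gamma(\theta)$ to $b$, each with $K+4$ segments, and with $\Gamma_0=\Gamma_1$.

Consider the concatenation

$$\gamma|_{[0,\theta]}\cdot\Gamma_\theta|_{[0,s]}\cdot(\Gamma_0|_{[0,s]})^{-1}$$

as $(\theta,s)$ follows the route $(1,0)\to(1,1)\to(0,1)\to(0,0)$. This contracts $\gamma$ through closed polygons with at most $M+2K+8$ segments. Each $O_i$ meets a segment in a relatively open interval, so each segment splits into at most $M$ pieces lying in single sets. Every loop of the contraction therefore has an itinerary of length at most $N=M(M+2K+8)$.

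Any two such itineraries of one loop are connected by moves through cycles of length at most $3N$. To see this, pass to a common subdivision by repeating indices, and change the labels one arc at a time. If an arc with neighbors $i,k$ changes from $j$ to $j'$, its endpoints lie in $O_i\cap O_j\cap O_{j'}$ and $O_j\cap O_{j'}\cap O_k$. Hence $ijk\to ijj'k\to ij'k$ consists of two moves.

Finally, an itinerary of a loop remains valid for all nearby loops. Compactness of the parameter interval now connects the given cycle to a one-term itinerary of the constant loop. □

**Lemma 5.** *A regular set has positive reach. If $n\ge6$ and the set is contractible with connected, simply connected boundary, then it is cellular.*

*Proof.* Let the constraints be $q_1,\dots,q_M$, and put $q=\max_kq_k$. A partition of unity gives a smooth, compactly supported vector field $w$ with $\langle\nabla q_k,w\rangle>1$ wherever $q_k=q=0$.

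At a nearest point $p$ to an infeasible $y$, the optimality conditions express $(y-p)/d(y)$ as a nonnegative combination of active gradients. Pairing with $w(p)$ bounds the sum of the multipliers by $\sup\|w\|$. Taylor's theorem then gives (6) with a uniform constant, and positive reach follows.

Near $\partial\mathcal F$, the function $q$ increases strictly along the flow of $w$, which defines a two-sided collar of $\partial\mathcal F$. The smooth function $q_\tau=\tau\log\sum_k\exp(q_k/\tau)$ satisfies $q\le q_\tau\le q+\tau\log M$. For small $\tau$, it also satisfies $\langle\nabla q_\tau,w\rangle>0$ on a fixed thin collar, because constraints bounded away from activity receive exponentially small weights. Its level $\tau\log(M+1)$ thus crosses each flow line of the collar once, just outside $\mathcal F$.

This level bounds an arbitrarily small smooth compact neighborhood of $\mathcal F$ that is homeomorphic to $\mathcal F$. By Smale's theorem [20, §9], a compact contractible smooth $n$-manifold with simply connected boundary is diffeomorphic to a ball when $n\ge6$. □

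**Lemma 6.** *Let $n\ge6$, and let $G$ be a finitely presented group with $H_1(G)=H_2(G)=0$. There is a contractible obstacle set whose boundary and complement are connected and both have fundamental group $G$.*

*Proof.* The second homology of a presentation complex of $G$ is free abelian and, by Hopf's theorem, is represented by spheres. Attaching three-cells along a basis gives a finite acyclic complex $Z$ of dimension at most three with fundamental group $G$.

Wall's embedding theorem [21] states the following for a finite complex of dimension at most $k\le n-3$. Every $(2k-n+1)$-connected map from it to an $n$-manifold is homotopic to a homotopy equivalence onto a compact codimension-zero submanifold $\mathcal N$ for which $\pi_1(\partial\mathcal N)\to\pi_1(\mathcal N)$ is an isomorphism. Apply this, in the smooth category, with $k=3$ to a constant map $Z\to S^n$.

The set $\mathcal F_0=S^n\setminus\operatorname{int}\mathcal N$ is acyclic with connected boundary by duality, and is simply connected by van Kampen's theorem. Hence it is contractible. Deleting an interior point of $\mathcal N$ and rescaling places $\mathcal F_0$ in $[-\frac12,\frac12]^n$, with the required fundamental groups.

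It remains to replace $\mathcal F_0$ by an obstacle set. Let $d_0$ be the signed distance to $\partial\mathcal F_0$, positive outside. Choose a rational $r\in(0,1/4)$ such that $\{|d_0|\le2r\}$ is a smooth tubular neighborhood on which $\|\nabla^2d_0\|\le1/r$. Choose finitely many rational centers $c_k$ with $d_0(c_k)>r$, such that every point of $\{d_0\ge r\}\cap[-2,2]^n$ is at distance less than $r/4$ from a center. With all radii equal to $r$, the set (4) satisfies

$$\mathcal F_0\subset\mathcal F\subset\{d_0<r/4\}.$$

If $0\le d_0(x)\le r/4$ and $\|x-c_k\|=r$, Taylor's theorem gives

$$3r/4<d_0(c_k)-d_0(x)\le\langle\nabla d_0(x),c_k-x\rangle+r/2.$$

Thus $-\nabla d_0$ strictly decreases all active constraints, which proves regularity. The same inequality shows that an outward normal segment of length $r/4$ can cross an obstacle boundary only transversally and into the obstacle. It therefore meets $\mathcal F$ in an initial piece whose length depends continuously on its foot. Stretching along normals gives a homeomorphism of $\mathbb R^n$ that carries $\mathcal F_0$ onto $\mathcal F$. □

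*Proof of Theorem 2.* By [22, Theorem 3.1], there is a computable sequence of finite presentations of groups $G_j$ with $H_1(G_j)=H_2(G_j)=0$ for which triviality is undecidable.

Given $j$, we can find a set $\mathcal F^{(j)}$ as in Lemma 6 by exhaustive search. For data of the form (4), quantifier elimination decides regularity and computes the nerve of the complement. A triangulation of the set and its boundary is also computable [23]. These give the connectedness, homology and fundamental group presentations of the three spaces. Enumerate the data together with finite sequences of Tietze transformations, and stop when:

- the set is regular and acyclic, with connected boundary and complement;
- the transformations identify its fundamental group with the trivial group;
- they identify the fundamental groups of its boundary and complement with $G_j$.

Lemma 6 guarantees termination, and the set found is contractible by the theorems of Hurewicz and Whitehead.

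If $G_j$ is trivial, Lemma 5 and Theorem 1 show that $\mathcal F^{(j)}$ has finite round complexity. Conversely, suppose that every cycle of length at most $M$ reduces to length one. These cycles include the fundamental cycles of a spanning tree of the nerve, so $G_j$ is trivial. By Lemma 4, finite round complexity is therefore equivalent to triviality of $G_j$. This proves undecidability.

Now suppose that a computable function $\beta$ bounds all finite round complexities. Let $\ell$ be the bit length of $\mathcal F^{(j)}$, and test the conclusion of Lemma 4 with $K=\beta(\ell)$. This is a search in a finite graph. It succeeds exactly when $G_j$ is trivial, which is a contradiction. □

For Theorem 3, we prescribe the iterates and interpolate convex functions through them, as is done in performance estimation [24]. We use the extension theorem of Azagra and Mudarra [25, Theorem 1.3]. If values $f(X)$ and vectors $g(X)$ on an arbitrary set satisfy

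$$f(X')-f(X)-\langle g(X),X'-X\rangle\ge c\,\|g(X')-g(X)\|^2\tag{7}$$

for some $c>0$ and all $X,X'$, then they are the values and gradients of a convex function with Lipschitz gradient on the whole space.

*Proof of Theorem 3.* Let $\mathcal F$ be contractible with positive reach, and first take $n'=n+1$. The first round will copy the point into the dummy variables, and the second will jump to a target in $\mathcal F$. Let $\mathcal Y$ be the ball obtained by increasing the radius of $\mathcal B$ by $\rho$. Write $\hat y=(y,1)\in\mathbb R^{n+1}$.

**Step 1: The targets.** Evaluate a contraction of $\mathcal F$ at $\pi(y)$ and time $d(y)/\rho$, and extend by a constant where $d\ge\rho$. This gives a continuous retraction $R_0:\mathbb R^n\to\mathcal F$. Choose a smooth $R_1$ within $\rho/2$ of $R_0$ on $\mathcal Y$. Choose a Lipschitz cutoff $\lambda$ with values in $[0,1]$, equal to one near $\mathcal F$ and supported where $\|y-R_0(y)\|\le\rho/2$. Then

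$$R(y)=\pi\big(\lambda(y)y+(1-\lambda(y))R_1(y)\big)$$

is a Lipschitz map $\mathcal Y\to\mathcal F$ that agrees with $\pi$ near $\mathcal F$.

Let $\delta>0$ be small and put $\tau=\delta^2$. Let $r(y)$ be the projection of $y$ onto the ball of radius $2\delta$ about $R(y)$. The map $r$ is Lipschitz, $d(r(y))\le2\delta$, and $r(y)=y$ when $d(y)\le2\delta$. Define

$$\chi(y)=\min\{1,(d(y)/\delta-1)_+\},\qquad\Lambda(y)=(y,\chi(y)\hat y),$$

$$\zeta(y)=\Big(y-r(y),\ \tfrac12\|r(y)\|^2-\tfrac12\|y\|^2\Big)\in\mathbb R^{n+1}.$$

Both $r(y)-y$ and $\zeta(y)$ vanish unless $\chi(y)=1$. The construction rests on the identity

$$\langle\zeta(y),\hat y'\rangle=\tfrac12\|y'-r(y)\|^2-\tfrac12\|y'-y\|^2.\tag{8}$$

**Step 2: The function $h$.** For $X=(x,z)$ with last coordinate $t$, let $h_0(X)=\frac12\|x\|^2+\frac\tau2t^2$. On the set

$$\mathcal E=\{(y,t\hat y):\ y\in\mathcal Y,\ t\in\{0,\chi(y)\}\},$$

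prescribe the values $h_0(X)$ and the gradients

$$g(X)=\nabla h_0(X)+t\,\big(r(y)-y,\ \zeta(y)\big).\tag{9}$$

For $X=(y,t\hat y)$ and $X'=(y',t'\hat y')$ in $\mathcal E$, put $D=h_0(X')-h_0(X)-\langle g(X),X'-X\rangle$. If the second term of (9) vanishes, then

$$2D=\|y'-y\|^2+\tau(t'-t)^2.$$

Otherwise $t=1$, and (8) gives

$$2D=(1-t')\|y'-r(y)\|^2+t'\|y'-y\|^2+\tau(1-t')^2.$$

In both cases, $D$ is at least a fixed positive multiple of $\|y'-y\|^2+(t'-t)^2$. In the second case this is immediate for $t'\ge1/2$. For $t'<1/2$, it follows from $D\ge\tau/8$ and the boundedness of $\mathcal Y$.

Both $X$ and $g(X)$ are Lipschitz in $(y,t)$, so for some $c>0$,

$$D\ge c\big(\|X'-X\|^2+\|g(X')-g(X)\|^2\big).$$

The data $h_0-\frac c2\|\cdot\|^2$ and $g-c\,\mathrm{id}$ therefore satisfy (7), with a different constant. Extend them and add back $\frac c2\|\cdot\|^2$. This gives a strongly convex $h$ with Lipschitz gradient such that $h=h_0$ on $\mathcal E$ and, for $y\in\mathcal Y$,

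$$\nabla h(y,0)=(y,0),\qquad\|\nabla h(\Lambda(y))-(r(y),\zeta(y))\|\le\tau.\tag{10}$$

**Step 3: The function $H$.** Consider all pairs $(p,\Xi)$ of the following two types:

- (I) $p\in\mathcal Y$ and $\Xi=(\xi,0)$ with $\xi\in\partial\psi(p)$;
- (II) $\Xi=(\xi,\omega)$ is within $2\tau$ of $(r(y),\zeta(y))$ for some $y\in\mathcal Y$, and $p=\pi(\xi)$.

In type (II), $d(\xi)\le4\delta\le\rho/2$ for small $\delta$, so Lemma 3 again gives $\xi\in\partial\psi(p)$. We claim that, for small $\delta$, there is $c_1>0$ such that all these pairs and all $y'\in\mathcal Y$ satisfy

$$\Delta:=\psi(y')-\psi(p)-\langle\Xi,\Lambda(y')-\Lambda(p)\rangle\ge c_1\|\Lambda(y')-\Lambda(p)\|^2.\tag{11}$$

For type (I), and for type (II) with $\chi(y')=0$, the dummy coordinates contribute nothing to $\Delta$. Then $\Delta\ge\frac14\|y'-p\|^2$ by Lemma 3, which suffices because $\Lambda$ is Lipschitz.

In the remaining case, $d(y')>\delta$ and

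$$\Delta=\varphi(y')+\tfrac12\|y'-\xi\|^2-\tfrac12\|p-\xi\|^2-\chi(y')\langle\omega,\hat y'\rangle.$$

By (8), $\langle\omega,\hat y'\rangle\le\frac12\|y'-\xi\|^2+C_{\mathcal Y}\tau$, where $C_{\mathcal Y}$ does not depend on $\delta$. Hence

$$\Delta\ge\rho\delta/4-(8+C_{\mathcal Y})\delta^2\ge\rho\delta/8$$

for small $\delta$. Since $\Lambda(\mathcal Y)$ is bounded, (11) follows.

Taking the supremum over all pairs of both types, define

$$W(X)=\sup_{(p,\Xi)}\big\{\psi(p)+\langle\Xi,X-\Lambda(p)\rangle+c_1\|X-\Lambda(p)\|^2\big\}.$$

The pairs form a bounded set, so $W$ is finite and strongly convex. By (11) and the pairs of type (I), $W(\Lambda(y))=\psi(y)$ on $\mathcal Y$. Thus $\Xi\in\partial W(\Lambda(p))$ for every pair.

Where $\chi>0$, we have $\varphi\ge\rho\delta/4\ge\tau$. Therefore

$$W(\Lambda(y))-h(\Lambda(y))=\varphi(y)-\tfrac\tau2\chi(y)^2\ge\tfrac12\varphi(y),$$

and $\|\chi(y)\hat y\|$ is at most a constant multiple of $\varphi(y)$. It follows that, for small $\kappa>0$, the function

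$$H(x,z)=\max\big\{W(x,z),\ h(x,z)+\kappa\varphi(x)+\kappa\|z\|\big\}$$

is strongly convex and agrees with $W$ on $\Lambda(\mathcal Y)$. It equals $h$ on $\mathcal F\times\{0\}=\Lambda(\mathcal F)$ and exceeds $h$ elsewhere. Hence $(h,H)$ is admissible for $\mathcal F\times\{0\}$. Since $H\ge W$, the subgradients above are retained:

$$\nabla H^*(\Xi)=\Lambda(p)\quad\text{for every pair of type (I) or (II).}\tag{12}$$

**Step 4: The two rounds.** Given $x\in\mathcal B$, let $y$ solve $x\in\partial\psi(y)$. Then $\|y-x\|\le\rho/2$, so $y\in\mathcal Y$. By (10) and (12), $T(x,0)=\Lambda(y)$.

By Lipschitz continuity and (10), there is $\varepsilon>0$, independent of $x$, such that $\nabla h(T_{e_1}(x,z))+e_2$ is within $2\tau$ of $(r(y),\zeta(y))$ whenever $\|z\|,\|e_1\|,\|e_2\|\le\varepsilon$. This vector belongs to a pair of type (II), so (12) gives

$$T_{e_2}\circ T_{e_1}(x,z)\in\mathcal F\times\{0\}.$$

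To cover all of $\mathcal B'$, compose $h$ and $H$ with $J(x,z)=(x,\alpha z)$ for small $\alpha>0$. The new round maps are $J^{-1}\circ T_{J^{-1}e}\circ J$, so the new pair is two-round feasible.

**Step 5: The remaining assertions.** Further dummy variables $z'$ can be included in any formulation by adding $\|z'\|^2$ to $h$ and $\|z'\|^2+C\|z'\|$ to $H$. For large $C$, they vanish from the first round onward. This proves the upper bound $\min\{\operatorname{rd}(\mathcal F,\mathcal B),2\}$ for all $n'\ge n+1$.

Suppose that one round suffices for $\mathcal F\times\{0\}$, and restrict $h$ and $H$ to $z=0$. For initial points in $\mathcal B\times\{0\}$ and small tilts, the minimizer in (3) lies in this subspace, so it also solves the restricted problem. Thus $\operatorname{rd}(\mathcal F,\mathcal B)=1$, which gives the matching lower bound.

Finally, suppose that $K$ rounds suffice for some $n'\ge0$. Then $T^K$ retracts $\mathcal B'$ onto $\mathcal F\times\{0\}$, so $\mathcal F$ is contractible. By Theorem 1, $\mathcal F\times\{0\}$ has positive reach, and hence so does $\mathcal F$. □

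*Proof of Proposition 1.* Define $\mathcal F$ by smooth functions $q_1,\dots,q_M$ with bounded first and second derivatives. To obtain these, blend the regular constraints with the constant one away from the regular set, and include $\pm z_i$ for any dummy variables. By Robinson's error bound [26], $Q=\sum_k(q_k)_+$ satisfies $Q\ge c\,d$ near $\mathcal F$ for some $c>0$. Choose $C>0$ such that every $q_k+C\|\cdot\|^2$ is convex.

Starting from a $K$-round feasible pair, put

$$\tilde h=h+\kappa MC\|\cdot\|^2,\qquad\tilde H=\tilde h+(H-h)+\kappa Q.$$

On bounded sets, a round of this pair is a round of $(h,H)$ with its tilt changed by $O(\kappa)$. Fix $\kappa>0$ small enough that $K$ rounds still suffice.

The Moreau envelope $H_\lambda\le H$ is strongly convex with Lipschitz gradient. Let

$$\tilde H_\lambda=\tilde h+(H_\lambda-h)_++\kappa Q.$$

For small $a>0$, the pair $(\tilde h/a,\tilde H_\lambda/a)$ comes from the constraints

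$$\kappa(q_k+C\|\cdot\|^2)\le\kappa C\|\cdot\|^2,\qquad H_\lambda-a\|\cdot\|^2\le h-a\|\cdot\|^2,$$

with all weights equal to $1/a$. These constraints define $\mathcal F$, and both sides of each are convex with Lipschitz gradient. As $\lambda\to0$, the round maps of $(\tilde h,\tilde H_\lambda)$ converge uniformly on bounded sets to those of $(\tilde h,\tilde H)$. Hence $K$ rounds reach any prescribed neighborhood of $\mathcal F$ when $\lambda$ is small.

For $x$ near $\mathcal F$ and small $e$, let $y$ minimize $\tilde h+\kappa Q-\langle\nabla\tilde h(x)+e,\cdot\rangle$. By continuity, $y$ is close to both $x$ and $\mathcal F$. The gradient of the smooth part then has norm below $\kappa c$ on the segment from $y$ to $\pi(y)$, so the error bound forces $y\in\mathcal F$. Since $\tilde H_\lambda\ge\tilde h+\kappa Q$ with equality on $\mathcal F$, the same $y$ is the output of the round for every $\lambda$. One additional round therefore suffices. □

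## V. Conclusion

We have characterized the compact sets that sequential penalized relaxation can reach in a bounded number of rounds from a whole ball of initial points. In the original variables, these are the cellular sets of positive reach, and from dimension six onward the best number of rounds has no computable bound. With $n+1$ dummy variables, they are the contractible sets of positive reach, and two rounds suffice.

The lower bounds concern the worst initial point. The two-round formulation is built from a retraction onto the feasible set, so it does not give an efficient way to find a good formulation. We have not determined the least number of dummy variables needed, or whether Theorem 2 holds below dimension six.
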